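# The Price of Globally Convergent Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural posterior estimation with an infinitely wide network is known to converge globally when the variational family is an exponential family. We ask how much can be gained by using other families, and prove lower bounds that apply to every smooth family containing the prior. If such a family has too few parameters, as measured by the maximal correlation of the model, then ignoring the data is a local optimum for a slightly perturbed model.

We then determine the size of the smallest family without spurious local optima in two problems, up to constants in the exponent. For a noisy phase measurement of a $d$-dimensional vector, $d+1$ parameters represent the posterior exactly, but removing spurious optima costs $e^{\Theta(d)}$ parameters. Exponential families attain this bound. For mixtures of two Gaussians at accuracy $e^{-\lambda}$ in high dimension, the cost is $d^{\Theta(\lambda/\log\lambda)}$, whereas exponential families need $d^{\Theta(\lambda^2)}$.

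## 1 Introduction

Neural posterior estimation (NPE) approximates the posterior density $p_x$ of a latent variable $\Theta$ given $X=x$ by a member $q_\eta$ of a variational family $Q$. The parameter $\eta=f(x)\in\mathbb R^m$ is fitted by minimizing

$$L_F(f)=\mathbb E\,\ell(X,f(X)),\qquad \ell(x,\eta)=\mathrm{KL}(p_x\,\|\,q_\eta).$$

When $f$ is a network with weights $\phi$, this functional objective becomes the parametric objective $L_P(\phi)=L_F(f(\cdot;\phi))$.

McNamara, Loper and Regier (2024) proved that gradient flow on $L_P$ approaches the global minimum in the infinite-width limit. They take $Q$ to be an exponential family, so that $\ell(x,\cdot)$ is convex for every posterior, and they list this among their main assumptions. Practitioners often prefer mixtures or normalizing flows (Papamakarios and Murray, 2016; Greenberg et al., 2019), which describe multimodal posteriors with few parameters. Can some family combine that economy with global convergence?

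We show that in general none can. We first prove that a small family cannot tell, from the gradient and Hessian of its loss near the prior, that the data are informative (Section 3). The resulting local optimum lies in function space, so it is present for every network architecture and width. It can lose nearly all the information in the data, even when the family is misspecified by an exponentially small amount.

We then prove matching upper and lower bounds on the number of parameters needed to avoid such optima (Section 4). In one problem, no family improves on exponential families by more than a fixed power. In another, a superpolynomial improvement is possible, and we construct a family that achieves the best one. The lower bounds need no complexity-theoretic assumption, gradient noise or limit on training time.

**Related work.** Jin et al. (2016) found bad local maxima of the population likelihood of Gaussian mixtures. Olischläger et al. (2026) argue that NPE can stall at saddle points where it returns the prior for some parameters. Levin et al. (2025) characterize when a smooth parametrization creates local minima. For squared loss, Christof (2021) and Ding et al. (2022) create spurious minima by choosing the labels adversarially. To our knowledge, no earlier result bounds the size of all density families that are free of spurious optima.

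Several of our ideas have precedents. Counting first and second derivatives is how Kuiper (1970) bounds the ambient dimension of a tight immersion. The correlation estimate for ridge functions follows Diakonikolas et al. (2017), and bounded moment-matching test functions are used by Diakonikolas et al. (2021). Periodic ridge functions are known hard instances (Shamir, 2018; Bruna et al., 2021). Those four works show that gradients or statistical queries are *nearly* uninformative, which does not produce a local minimum. We obtain exact cancellation, while keeping a positive density, through the change of density of Lewis (1978). Our upper bounds adapt polynomial exponential families (Barron and Sheu, 1991) and the one-sided polynomials of Diakonikolas et al. (2010).

## 2 Background

### 2.1 Admissible and Benign Families

Let the prior $p_0$ be a positive density on $\mathbb R^d$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ are taken with respect to $p_0$. Let $Q=\{q_\eta:\eta\in\mathcal Y\}$ with $\mathcal Y\subseteq\mathbb R^m$ open, and put $s_\eta=\log(q_\eta/p_0)$. Derivatives are in $\eta$. We call $Q$ *admissible* if the following hold.

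- **(A1)** The densities are positive, and $s_\eta(\theta)$, $\nabla s_\eta(\theta)$ and $\nabla^2s_\eta(\theta)$ exist and are jointly continuous.
- **(A2)** For every compact $\mathcal C\subset\mathcal Y$,
$$\int\sup_{\mathcal C}q_\eta\cdot\sup_{\mathcal C}\big(1+|s_\eta|+|\nabla s_\eta|^2+|\nabla^2s_\eta|\big)\,d\theta<\infty.$$
- **(A3)** $q_{\eta_0}=p_0$ for some $\eta_0\in\mathcal Y$.

No bound below depends on the size of the integral in (A2). The Fisher information $F(\eta)=\int q_\eta\nabla s_\eta\nabla s_\eta^\top$ may be singular. For a Gaussian prior, Gaussian mixtures with any number of components are admissible.

We call $Q$ *benign* if every local minimizer of $\eta\mapsto\mathrm{KL}(p\|q_\eta)$ is global, for each density $p$ whose ratio to some member of $Q$ is bounded above and away from zero. This is necessary for gradient flow to converge globally for all posteriors and initializations. Every family with a convex loss is benign.

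### 2.2 Information and Maximal Correlation

The mutual information and the approximation gap are

$$I=\mathbb E\,\mathrm{KL}(p_X\|p_0),\qquad \Delta(Q)=\mathbb E\inf_\eta\ell(X,\eta).$$

Thus $I$ is the loss from ignoring the data, and $0\le\Delta(Q)\le I$. For a bounded, jointly measurable function $g_x(\theta)$, define

$$\rho(g)=\sup_{\|e\|_2\le1}\big(\mathbb E\langle g_X,e\rangle^2\big)^{1/2}.$$

Let $r_x=p_x/p_0$. Then $\rho(r-1)$ is the maximal correlation of $\Theta$ and $X$ (Rényi, 1959). We use the smoothed version

$$\rho_\tau=\inf\{\rho(g):\ |r-1-g|\le\tau\text{ everywhere}\}\le\rho(r-1).$$

## 3 Local Optima of the Functional Objective

Throughout, $Q$ is admissible and $n=(m+1)(m+2)/2$. Call $\eta_1$ *regular* if $F$ has constant rank near $\eta_1$. Let $V(\eta_1)$ be the span of the functions $1$, $\partial_is_{\eta_1}$ and $\partial_i\partial_js_{\eta_1}$. Its dimension is at most $n$.

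**Lemma 1.** *Regular points are dense in $\mathcal Y$. For each regular $\eta_1$ and each $B<\infty$, there is a neighborhood $U$ of $\eta_1$ with the following property. If $0\le1+h\le B$ and $\int hv\,q_{\eta_1}=0$ for all $v\in V(\eta_1)$, then $p=(1+h)q_{\eta_1}$ is a density and $\eta_1$ minimizes $\mathrm{KL}(p\|q_\eta)$ over $U$. If $F(\eta_1)$ is nonsingular, $U$ can be taken to be a ball on which all these losses are strongly convex.*

When the maximal correlation is small, most posteriors are close to a density of this form.

**Theorem 1.** *Suppose $\alpha\le r_x\le B$ for all $x$, where $0<\alpha<1$. Let $0<\tau\le\alpha/4$, and suppose $n\rho_\tau<\tau^2/2$. Then there are $\eta_1\in\mathcal Y$ and a second model, with the same law of $X$ and with losses $\tilde\ell,\tilde L_F$, such that for a constant $C=C(\alpha,B)$:*

1. *The two joint laws are within total variation distance $C\tau$.*
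2. *For some neighborhood $U$ of $\eta_1$, we have $\tilde\ell(x,\eta)\ge\tilde\ell(x,\eta_1)$ for all $x$ and all $\eta\in U$.*
3. *Some measurable $f$ with finitely many values improves on the constant map $\eta_1$ by*
$$\tilde L_F(\eta_1)-\tilde L_F(f)\ge I-\Delta(Q)/\alpha-C\tau.$$

*If $Q$ is benign, then $\Delta(Q)\ge\alpha(I-C\tau)$. If $F(\eta_0)$ is nonsingular, we may take $\eta_1=\eta_0$.*

Lemma 1 is proved in Appendix A and Theorem 1 in Appendix B. The main step is to make $r_x-1$ exactly orthogonal to $V(\eta_1)$. Orthogonal projection does not work, since the functions in $V(\eta_1)$ are unbounded and the result need not be a density. We instead erase the signal on a small set and add a uniformly small correction.

By part 2, weights that produce the constant output $\eta_1$ locally minimize the parametric objective. This holds for any network whose output is continuous in its weights, uniformly in $x$. The optimum also traps the infinite-width dynamics.

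**Corollary 1.** *In Theorem 1, suppose $\eta_0=0$ and $F(0)$ is nonsingular, and train on the second model. The zero-output initialization of McNamara et al. is stationary at every width. For any bounded kernel with RKHS $\mathcal H$, kernel gradient flow from any $f_0$ of sufficiently small $\mathcal H$-norm satisfies $\tilde L_F(f_t)\ge\tilde L_F(0)$ for all $t$.*

## 4 The Size of a Benign Family

In this section the prior is the standard Gaussian density $\varphi$ on $\mathbb R^d$.

### 4.1 Noisy Phase Measurements

The toy example of McNamara et al. observes an angle with noise. We consider a multivariate analogue with independent $\Theta,A,Z$:

$$\Theta\sim\mathcal N(0,I_d),\qquad A\sim\mathrm{Unif}(\mathbb S^{d-1}),\qquad Y=\omega A^\top\Theta+Z\pmod{2\pi}.$$

The observation $X=(A,Y)$ lies in a compact space. The noise $Z$ has a nonconstant $C^2$ density $\nu\ge\alpha>0$ with respect to the uniform distribution on the circle. Put $I_\nu=\mathbb E\log\nu(Z)>0$. Then $I\to I_\nu$ as $\omega\to\infty$. Define

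$$N(d,k)=\prod_{i=1}^{d-1}(1+k/i),$$

which equals $\binom{d+k-1}{k}$ for integer $k$.

**Theorem 2.** *Fix $\nu$, $\alpha$ and $0<\epsilon<\alpha I_\nu$. There are $\omega_0$ and $C$ such that, for all $d\ge2$ and $\omega\ge\omega_0$:*

1. *An admissible family with $d+1$ parameters has $\Delta(Q)=0$.*
2. *Every benign admissible family with $\Delta(Q)\le\epsilon$ has $m\ge N(d,\omega^2)^{1/120}$.*
3. *An admissible exponential family with bounded sufficient statistics has $\Delta(Q)\le\epsilon$ and $m\le N(d,\omega^2)^C$.*

The optimal size is therefore $d^{\Theta(\omega^2)}$ when $\omega^2\le\sqrt d$, and $e^{\Theta(d)}$ when $\omega^2=d$. The loss in part 3 is strictly convex with bounded gradient and Hessian, as conditions (D3), (E4) and (E5) of McNamara et al. require.

Part 2 applies even to crude approximations. We can choose $\nu$ with $\alpha$ arbitrarily close to one and $I_\nu$ arbitrarily large. A benign family below the threshold then recovers an arbitrarily small fraction of the information.

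**Corollary 2.** *There is an absolute constant $c>0$ such that the following holds for $\omega=\sqrt d$ and all large $d$. For every admissible family with $m\le e^{cd}$, there is a model within total variation distance $e^{-cd}$ of the phase model for which a constant map is a local optimum, in the sense of Theorem 1, with excess loss at least*

$$I_\nu-2\Delta(Q)/\alpha-e^{-cd}.$$

*If $\nu$ is a mixture of the uniform density and a wrapped normal, then for each $\delta>0$, Gaussian mixtures with at least $C_{\nu,\delta}\sqrt d$ components have $\Delta(Q)\le\delta$.*

A mixture density network thus has a local optimum that loses nearly all the information, even with exponentially more components than it needs. The proofs are in Appendices C and D.

### 4.2 Mixtures of Two Gaussians

At high accuracy, two components already create an obstruction. Let

$$\mathcal M_d=\{(1-w)\mathcal N(a,I_d)+w\mathcal N(b,I_d):\ |a|,|b|\le1,\ 0\le w\le1\}.$$

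An admissible family with $2d+1$ parameters contains this class. Call $Q$ *$\epsilon$-accurate* if $\inf_\eta\mathrm{KL}(p\|q_\eta)\le\epsilon$ for every $p\in\mathcal M_d$.

**Theorem 3.** *No benign admissible family is $0$-accurate, in any dimension $d\ge1$. For sufficiently small $\epsilon>0$, put $\lambda=\log(1/\epsilon)$ and let $d\ge\lambda^{10}$. Then, with absolute implied constants:*

1. *The smallest $\epsilon$-accurate benign admissible family has $d^{\Theta(\lambda/\log\lambda)}$ parameters.*
2. *The smallest $\epsilon$-accurate admissible exponential family has $d^{\Theta(\lambda^2)}$ parameters.*

*The bound in part 1 is attained by a family with a convex loss that approximates, to accuracy $\epsilon$, every mixture of the distributions $\mathcal N(a,I_d)$ with $|a|\le1$.*

Up to a power, global convergence for two components costs as much as for arbitrarily many. The optimal family makes the density affine in $\eta$, whereas an exponential family expands the log density. The mixture's ratio to the prior is entire, but its logarithm has complex singularities, and this accounts for the two rates. The proof is in Appendices C and D.

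## 5 Discussion

The restriction to exponential families in the theorem of McNamara et al. cannot be relaxed to cover arbitrary compact parametrizations of multimodal posteriors. For the phase model, every smooth family that contains the prior and has no spurious optima is within a fixed power of the size of the best exponential family. For two Gaussians, better families exist, and Theorem 3 determines how much better they can be.

Three limitations remain. First, the perturbed model depends on the family, so our results do not exclude guarantees for exactly specified models. Second, we do not estimate the probability of reaching the local optimum from a distant random initialization. Third, the bounds match only up to constants in the exponent.

## A Matching the Gradient and Hessian

*Proof of Lemma 1.* By (A2), $F$ is continuous, so its rank is lower semicontinuous. A point of maximal rank in any open set is therefore regular.

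Let $\eta_1$ be regular with rank $k$. By continuity and positivity, the range of $F(\eta)$ is the span of $\{\nabla s_\eta(\theta):\theta\in\mathbb R^d\}$. If $k=0$, the family is locally constant and we are done. Otherwise choose $\theta_1,\dots,\theta_k$ whose gradients are independent at $\eta_1$. Near $\eta_1$ these gradients remain independent, so they span the range of $F$.

Complete $u_j(\eta)=s_\eta(\theta_j)$ to a $C^2$ coordinate system $(u,u')$ whose image is a box. Every $\nabla s_\eta(\theta)$ is a combination of the $\nabla u_j$. Hence $s$ does not depend on $u'$, and we write it as $s_u$.

Put $\mu=q_{\eta_1}$ and $u^*=u(\eta_1)$. Since $1\in V(\eta_1)$, $p$ is a density. Up to a constant, its loss is

$$J_h(u)=-\int(1+h)s_u\,d\mu.$$

Condition (A2) permits two derivatives under the integral. By the chain rule, the first and second derivatives of $s_u$ at $u^*$ lie in $V(\eta_1)$. Therefore $J_h$ and $J_0$ have the same gradient and Hessian there. Differentiating $\int q_u=1$ twice shows that these are $0$ and $\int\nabla_us\,\nabla_us^\top d\mu$. The latter is positive definite, since $\nabla_us(\theta_j)$ is the $j$th coordinate vector. Finally,

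$$|\nabla^2J_h(u)-\nabla^2J_h(u^*)|\le B\int|\nabla_u^2s_u-\nabla_u^2s_{u^*}|\,d\mu\to0\quad\text{as }u\to u^*.$$

So all the $J_h$ are strongly convex on one ball about $u^*$ and are minimized at its center. If $k=m$, the same argument works in the original coordinates. ∎

## B Constructing the Perturbed Model

**Lemma 2.** *Let $0<\tau<1$ and $n\rho(g)\le\tau^2/2$. Let $\mu=q_{\eta_1}$ satisfy $\int|\mu-p_0|\le\tau/2$. There are sets $G$ and $\mathcal X_0$, with $p_0(G^c)\le2\tau$ and $\mathbb P(X\notin\mathcal X_0)\le\tau$, and a jointly measurable $h$ such that*

$$|h_x-\mathbf 1_{\mathcal X_0}(x)\mathbf 1_G\,g_x|\le\tau,\qquad\int h_xv\,d\mu=0\quad\text{for all }x\text{ and all }v\in V(\eta_1).$$

*Proof.* Write $V=V(\eta_1)$ and $n'=\dim V$. We use Lewis's basis. Among tuples $v\in V^{n'}$ with $\int|v|\,d\mu\le1$, where $|v|$ is the Euclidean norm, maximize the absolute determinant relative to a fixed basis. A maximizer exists by compactness. It is a basis with $\int|v|\,d\mu=1$, and $|v|>0$ everywhere because $1\in V$.

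The map $M\mapsto\log|\det M|-n'\log\int|Mv|\,d\mu$ is maximal at the identity. Differentiating there gives

$$n'\int\frac{vv^\top}{|v|}\,d\mu=I_{n'}.\tag{1}$$

Let $G=\{|v|\le1/\tau,\ \mu\le2p_0\}$. Markov's inequality gives $p_0(|v|>1/\tau)\le\tau+\tau/2$. Also $p_0(\mu>2p_0)\le\int|\mu-p_0|\le\tau/2$. Thus $p_0(G^c)\le2\tau$.

Set $b_x=\int_Gg_xv\,d\mu$. Its $i$th coordinate is $\langle g_x,\mathbf 1_Gv_i\mu/p_0\rangle$, so

$$\mathbb E|b_X|^2\le\rho(g)^2\int_G|v|^2\frac{\mu^2}{p_0}\,d\theta\le\frac{2\rho(g)^2}{\tau}.$$

The complement of $\mathcal X_0=\{x:n|b_x|\le\tau\}$ therefore has probability at most $2n^2\rho(g)^2/\tau^3\le\tau$. Define

$$h_x=\mathbf 1_{\mathcal X_0}(x)\Big(\mathbf 1_Gg_x-n'\,\frac{b_x^\top v}{|v|}\Big).$$

The correction is at most $\tau$ in absolute value, and (1) gives the orthogonality. ∎

**Lemma 3.** *Let $p,q$ be positive densities with $\mathrm{KL}(p\|q)<\infty$. If $0\le\tilde p\le\Lambda p$ with $\Lambda>1$, then*

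$$\int\tilde p\log\frac pq\le\Lambda\,\mathrm{KL}(p\|q)+\frac1{\Lambda-1}\int\frac{(\tilde p-p)^2}{p}.$$

*Proof.* Put $\kappa=\tilde p/p$, $z=q/p$ and $z_0=(\Lambda-\kappa)/(\Lambda-1)$. If $z_0>0$, then $\log z\le(z_0-1)+(z/z_0-1)$. This gives

$$(\Lambda-\kappa)\log z-(\Lambda-1)(z-1)\le\frac{(1-\kappa)^2}{\Lambda-1},$$

which also holds when $z_0=0$. Integrate against $p$. ∎

We also need a continuity statement. Let $p=(1+h)\mu$ be a density, where $\mu=q_{\eta_1}$ and $h$ is bounded by a fixed constant. For fixed $\eta$, as $\eta_1\to\eta_0$,

$$\mathrm{KL}(p\|q_{\eta_1})-\mathrm{KL}(p\|q_\eta)=\int(1+h)(s_\eta-s_{\eta_1})\,d\mu=\langle1+h,s_\eta\rangle+o(1),\tag{2}$$

uniformly in $h$. Indeed, the error is at most a constant times $\int|\mu-p_0||s_\eta|+\int\mu|s_{\eta_1}|$. This quantity and $\int|\mu-p_0|$ tend to zero by (A2) and dominated convergence.

*Proof of Theorem 1.* The function $\ell(x,\eta)=\mathrm{KL}(p_x\|p_0)-\langle r_x,s_\eta\rangle$ is continuous in $\eta$. Minimize it over the first $j$ points of a dense sequence that starts at $\eta_0$, and let $j$ grow. Dominated convergence gives a measurable $f$ with finitely many values and $L_F(f)\le\Delta(Q)+\tau$.

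Choose $g$ with $|r-1-g|\le\tau$ and $n\rho(g)\le\tau^2/2$. Choose a regular $\eta_1$ so close to $\eta_0$ that Lemma 2 applies and the error in (2) is at most $\tau$, for each value of $f$ and all $h$ with $0\le1+h\le B+1$. If $F(\eta_0)$ is nonsingular, take $\eta_1=\eta_0$.

Let $h$ be given by Lemma 2 and put $\tilde r_x=1+h_x$. Define the second model by giving it the posteriors $\tilde r_xq_{\eta_1}$.

On $\mathcal X_0\times G$ we have $|\tilde r-r|\le2\tau$. The complement has measure at most $3\tau$ under the product of the law of $X$ and $p_0$, and there $|\tilde r-1|\le\tau$. Consequently, with $\Lambda=(1+2\tau)/\alpha$,

$$\alpha/2\le\tilde r\le B+1,\qquad\tilde r\le\Lambda r,\qquad\mathbb E\|\tilde r_X-r_X\|_1\le C\tau.$$

Part 1 follows from these bounds and $\int|q_{\eta_1}-p_0|\le\tau/2$. Part 2 follows from Lemma 1.

For part 3, write $s_\eta=\log r_x-\log(p_x/q_\eta)$ and apply Lemma 3 with $\tilde p=\tilde r_xp_0$. The quantities $|\log r_x|$, $|\tilde r_x-r_x|/r_x$ and $1/(\Lambda-1)$ are bounded in terms of $\alpha$ and $B$. Therefore

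$$\langle\tilde r_x,s_\eta\rangle\ge\mathrm{KL}(p_x\|p_0)-\Lambda\,\ell(x,\eta)-C\|\tilde r_x-r_x\|_1.$$

Set $\eta=f(x)$, average over $x$, and use (2) and $\Delta(Q)\le I\le\log B$. This proves part 3.

If $Q$ is benign, $\eta_1$ globally minimizes every $\tilde\ell(x,\cdot)$. The left side of part 3 is then nonpositive, so $\Delta(Q)\ge\alpha(I-C\tau)$. ∎

*Proof of Corollary 1.* We have $\nabla\tilde\ell(x,0)=0$ for every $x$, so the gradient in the weights vanishes. By Lemma 1, all the $\tilde\ell(x,\cdot)$ are convex on a common ball $U$ about zero. A bounded kernel gives $\sup_x|f(x)|\le C\|f\|_{\mathcal H}$, so the functions in a small ball of $\mathcal H$ take values in $U$. Within that ball, the reproducing property and convexity give

$$\tfrac12\tfrac{d}{dt}\|f_t\|_{\mathcal H}^2=-\mathbb E\big[\nabla\tilde\ell(X,f_t(X))^\top f_t(X)\big]\le0.$$

The flow never leaves the ball, and part 2 of Theorem 1 applies. ∎

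## C Lower Bounds

Let $\xi\sim\mathcal N(0,1)$, and let $H_j$ be the Hermite polynomials, normalized to be orthonormal for the law of $\xi$. Bernoulli's inequality gives $N(d,Ck)\le N(d,k)^C$ for $C\ge1$. For integers $k\ge1$ and $d\ge2$, we also have $N(d,k)\ge\max\{k+1,(d/k)^k\}$.

**Lemma 4.** *Let $k$ be even and $g_x(\theta)=\gamma_x(a_x^\top\theta)$, where $a_X$ is uniform on $\mathbb S^{d-1}$. Suppose $|\gamma_x|\le B$ and $\mathbb E[\gamma_x(\xi)H_j(\xi)]=0$ for $j<k$. Then $\rho(g)\le BN(d,k)^{-1/4}$.*

*Proof.* For unit vectors $a,b$, we have $\langle H_i(a^\top\theta),H_j(b^\top\theta)\rangle=\mathbf 1_{i=j}(a^\top b)^j$. Hence $|\langle g_x,g_{x'}\rangle|\le B^2(a_x^\top a_{x'})^k$. The integral operator with kernel $\langle g_x,g_{x'}\rangle$ has norm $\rho(g)^2$. Schur's test and the moment formula for the sphere give

$$\rho(g)^2\le B^2\prod_{i\le k,\ i\text{ odd}}\Big(1+\frac{d-1}i\Big)^{-1}\le B^2\prod_{i\le k}\Big(1+\frac{d-1}i\Big)^{-1/2}=B^2N(d,k)^{-1/2}.\qquad∎$$

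### C.1 Noisy Phase Measurements

For $x=(a,y)$, Bayes' rule gives

$$r_x(\theta)=\nu(y-\omega a^\top\theta)/\bar\nu(y),\qquad\bar\nu(y)=\mathbb E\,\nu(y-\omega\xi).$$

The family $q_{b,y}(\theta)\propto\varphi(\theta)\nu(y-b^\top\theta)$, with $(b,y)\in\mathbb R^{d+1}$, contains every posterior and equals $\varphi$ at $b=0$. Its ratio to $\varphi$ is bounded, and the derivatives of $s$ grow polynomially in $\theta$. It is therefore admissible, which proves part 1 of Theorem 2.

*Proof of Theorem 2, part 2.* Since $(u^2/2)^j/j!\le e^{u^2/2}$,

$$|\mathbb E[e^{iu\xi}H_j(\xi)]|=|u|^je^{-u^2/2}/\sqrt{j!}\le2^{j/2}e^{-u^2/4}.$$

The Fourier coefficients of $\nu$ have modulus at most one, and its constant coefficient is one. So for $\omega\ge2$, the numbers $c_j(y)=\mathbb E[(\nu(y-\omega\xi)-1)H_j(\xi)]$ satisfy

$$|c_j(y)|\le3\cdot2^{j/2}e^{-\omega^2/4}.$$

Taking $j=0$ gives $|\bar\nu-1|\le3e^{-\omega^2/4}$. Hence $I=I_\nu-\mathbb E\log\bar\nu(Y)=I_\nu+O(e^{-\omega^2/4})$.

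Let $k$ be the largest even integer at most $\omega^2/12$. Polynomials $u$ of degree at most $k$ satisfy the hypercontractive inequality $\|u\|_4\le3^{k/2}\|u\|_2$ (Janson, 1997, Chapter 5). By Hölder's inequality, $\|u\|_2\le3^k\|u\|_1$. The Hahn–Banach theorem therefore gives functions $b_j$ with $|b_j|\le3^k$ and $\mathbb E[b_j(\xi)H_i(\xi)]=\mathbf 1_{i=j}$ for $i,j<k$. Put

$$\gamma_x(z)=\nu(y-\omega z)-1-\sum_{j<k}c_j(y)b_j(z).$$

The sum is bounded by $8(3\sqrt2)^ke^{-\omega^2/4}\le8e^{-\omega^2/8}$, and $\gamma_x$ is orthogonal to $H_j$ for $j<k$. Lemma 4 gives, with $C$ depending only on $\nu$,

$$\rho_\tau\le CN(d,k)^{-1/4}\qquad\text{whenever }\tau\ge Ce^{-\omega^2/8}.\tag{3}$$

Choose $\alpha'<\alpha$ with $\epsilon<\alpha'I_\nu$. For large $\omega$ we have $\alpha'\le r\le2\max\nu$. Fix $\tau$ so small that the bound $\alpha'(I-C\tau)$ of Theorem 1 exceeds $\epsilon$ for all large $\omega$. A benign family with $\Delta(Q)\le\epsilon$ must then have $n\rho_\tau\ge\tau^2/2$.

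Since $n\le3m^2$, (3) yields $m\ge cN(d,k)^{1/8}$. For large $\omega$, uniformly in $d$, this is at least $N(d,k)^{1/9}$, and $\omega^2\le13k$. Thus $m\ge N(d,\omega^2)^{1/117}$. ∎

*Proof of Corollary 2.* Since $N(d,d)\ge2^{d-1}$, the bound in (3) is at most $C2^{-d/52}$. For a sufficiently small absolute $c$, Theorem 1 therefore applies with $\tau=e^{-2cd}$ and with $\alpha/2$ in place of $\alpha$. This proves the first claim.

Now let $\nu$ be a mixture of the uniform density and a wrapped $\mathcal N(0,\sigma^2)$. Unwrapping expresses $p_x$ as a mixture of $\varphi$ and Gaussians indexed by $j\in\mathbb Z$. The $j$th weight is at most a constant times the $\mathcal N(0,\sigma^2+\omega^2)$ density at $y+2\pi j$. The total weight of the terms with $|j|>J\omega$ thus tends to zero as $J\to\infty$, uniformly in $y\in[0,2\pi)$ and $\omega\ge1$.

Delete these terms and renormalize to obtain $q$. The term $\varphi$ remains, so $p_x/q\le C$. Hence $\mathrm{KL}(p_x\|q)\le\int(p_x-q)^2/q\le C\int|p_x-q|$, which is at most $\delta$ for large $J$. ∎

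### C.2 Mixtures of Two Gaussians

Pinsker's inequality gives

$$\int p\,|\log(p/q)|\le\mathrm{KL}(p\|q)+\int|p-q|\le\mathrm{KL}(p\|q)+\sqrt{2\,\mathrm{KL}(p\|q)}.\tag{4}$$

For $|a|\le1$, let $R_a=e^{a^\top\theta-|a|^2/2}$, so that $\|R_a-1\|_2^2\le2$. For $0<w\le1/2$, the density $p_{a,w}=(1+w(R_a-1))\varphi$ belongs to $\mathcal M_d$. If $|h|\le1$ and $\mathrm{KL}(p_{a,w}\|q_\eta)\le2\epsilon\le1$, then

$$\langle1+h,s_\eta\rangle\ge w\langle h,R_a-1\rangle-4w^2-C\sqrt\epsilon.\tag{5}$$

To see this, write $s_\eta=\log(p_{a,w}/\varphi)-\log(p_{a,w}/q_\eta)$. For the first term, use $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. For the second, use $(1+h)\varphi\le4p_{a,w}$ and (4).

*No benign family is $0$-accurate.* Fix an $(n+1)$-dimensional space of bounded continuous functions of the first coordinate of $\theta$. Take regular points $\eta_j\to\eta_0$. For each $j$, this space contains a function $h_j$ with supremum norm $1/2$ that is orthogonal to $V(\eta_j)$ under $q_{\eta_j}$. Along a subsequence, $h_j\to h\ne0$ uniformly, and $\langle h,1\rangle=0$.

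By uniqueness of Laplace transforms, $\langle h,R_a-1\rangle\ne0$ for some $|a|\le1$. Changing all signs if necessary, assume it is positive. If $Q$ is $0$-accurate, take $w$ small and then $\epsilon$ small in (5). This gives an $\eta$ with $\langle1+h,s_\eta\rangle>0$. By (2) and Lemma 1, for large $j$ the point $\eta_j$ is a nonglobal local minimizer for $(1+h_j)q_{\eta_j}$. ∎

For the quantitative bounds, let $k\ge2$ be even and define

$$\gamma(z)=(2^kk!)^{-1/2}\,e^{z^2/2}\frac{d^k}{dz^k}e^{-z^2}.$$

Indritz (1961) proved that $|\gamma|\le1$. Integration by parts shows that $\mathbb E[\gamma(\xi)H_j(\xi)]=0$ for $j<k$. Let $X=a$ be uniform on the sphere and put $g_a=\gamma(a^\top\theta)/2$. Lemma 4 gives $\rho(g)\le(k/d)^{k/4}$.

Whenever Lemma 2 applies with $\tau\le1/4$, each $a\in\mathcal X_0$ satisfies

$$|h_a|\le3/4,\qquad\|h_a-g_a\|_2\le\tau+\sqrt{\tau/2}\le2\sqrt\tau.\tag{6}$$

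*Lower bound in Theorem 3, part 1.* Let $k$ be the largest even integer at most $\lambda/(3\log\lambda)$. Integration by parts gives

$$\beta:=\mathbb E[\gamma(\xi)e^{\xi-1/2}]=e^{-1/4}(2^{k+1}k!)^{-1/2},\qquad\beta^2\ge\lambda^{-k}/4\ge\epsilon^{1/3}/4.$$

Put $\tau=(\beta/12)^2$, and suppose that $n\rho(g)\le\tau^2/2$. Apply Lemma 2 along a sequence of regular points tending to $\eta_0$. Each resulting set $\mathcal X_0$ has probability at least $1-\tau$, so some $a$ belongs to infinitely many of them. Along that subsequence, (6) gives $\langle h_a,R_a-1\rangle\ge\beta/4$.

Take $w=\beta/32$ and fix $\eta$ with $\mathrm{KL}(p_{a,w}\|q_\eta)\le2\epsilon$. For small $\epsilon$, (5) gives

$$\langle1+h_a,s_\eta\rangle\ge\beta^2/256-C\sqrt\epsilon>0.$$

By (2) and Lemma 1, $Q$ is not benign. A benign $\epsilon$-accurate family therefore satisfies

$$3m^2\ge n>\tfrac12\tau^2(d/k)^{k/4}\ge c\,(d/\lambda^9)^{k/4}\ge c\,d^{k/40}.\qquad∎$$

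*Lower bound in Theorem 3, part 2.* Now put $\beta=|\mathbb E[\gamma(\xi)\log\cosh\xi]|\le1$. The second derivative of $\log\cosh$ has Fourier transform $\pi u/\sinh(\pi u/2)$. Two integrations by parts and Parseval's identity give

$$\beta=\frac{c_0}{\sqrt{2^kk!}}\int_0^\infty\frac{u^{k-1}e^{-u^2/4}}{\sinh(\pi u/2)}\,du$$

for an absolute constant $c_0>0$. On $[\sqrt{2k},\sqrt{2k}+1]$, the integrand is at least $(2k)^{(k-1)/2}e^{-k/2-C\sqrt k}$. Stirling's formula then gives $\beta\ge e^{-C'\sqrt k}$. So $\beta\ge\epsilon^{1/4}$ when $k$ is the largest even integer at most $c_1\lambda^2$, for a small absolute $c_1\le1$.

Put $\tau=(\beta/12)^2$ and suppose that $n\rho(g)\le\tau^2/2$. Apply Lemma 2 at $\eta_1=\eta_0$ and choose $a\in\mathcal X_0$. Since $\|\log\cosh\|_2\le1$, (6) gives

$$|\langle h_a,\log\cosh(a^\top\theta)\rangle|\ge\beta/4.$$

The density $p=e^{-1/2}\cosh(a^\top\theta)\varphi$ lies in $\mathcal M_d$. Choose $\eta$ with $\mathrm{KL}(p\|q_\eta)\le2\epsilon$. In an exponential family, $s_\eta$ is a combination of the sufficient statistics and $1$, so $s_\eta\in V(\eta_0)$. The inner product above therefore equals $\langle h_a,\log(p/q_\eta)\rangle$. By (4) and $\varphi\le e^{1/2}p$, its absolute value is at most $C\sqrt\epsilon$, a contradiction for small $\epsilon$. Hence

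$$3m^2\ge n>\tfrac12\tau^2(d/k)^{k/4}\ge c\,\epsilon\,d^{k/5}=d^{\Omega(\lambda^2)}.\qquad∎$$

## D Upper Bounds

Let $\chi:\mathbb R^d\to[0,1]$ be continuous, compactly supported and equal to one on a large ball. Let $T_k$ list the products of $\chi$ with the $\binom{d+k}k$ monomials of degree at most $k$. These functions are bounded, and together with $1$ they are linearly independent. Thus $q_\eta\propto\varphi\,e^{\eta^\top T_k}$ is an admissible minimal exponential family with unrestricted natural parameter.

**Lemma 5.** *Let $k\ge2$ be even, $D=4\sqrt k$, $M\ge1$ and $0<\delta\le1$. Consider the densities $p=e^\Psi\varphi$ in which $\Psi(\theta)$ is an affine function plus $\psi(a^\top\theta)$, with $|a|=1$ and*

$$|\psi(z)|\le M(1+|z|),\qquad|\Psi(\theta)|\le M(1+|\theta|),\qquad\|e^\Psi\|_2\le M.$$

*Suppose also that $\psi$ is within $\delta$ of a polynomial of degree at most $k$ on $[-D,D]$. For one choice of $\chi$, all these densities satisfy*

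$$\inf_\eta\mathrm{KL}(p\|q_\eta)\le CM(\delta+MD\,2^{-k/2}).$$

*Proof.* Let $u_0$ be the approximating polynomial. Put $S=M(1+D)$ and $\zeta(z)=(2z/D)^k$. A polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $|2z|^k$ outside that interval (Rivlin, 1969). So for $|z|\ge D$, we have $|u_0|\le(S+1)\zeta$ and $|\psi|\le S\zeta$. The polynomial $u=u_0-\delta-(2S+1)\zeta$ therefore satisfies

$$0\le\psi-u\le2\delta+(4S+2)\zeta\quad\text{on }\mathbb R.$$

Also $\mathbb E\zeta(\xi)^2\le(8k/D^2)^k=2^{-k}$.

Replace $\psi$ by $u$ in $\Psi$ to obtain a polynomial $W\le\Psi$, and take $q\propto\varphi e^{\chi W}$. By convexity, $e^{\chi W}\le e^\Psi+1-\chi$, so the log normalizer is at most $\|1-\chi\|_1$. Cauchy–Schwarz then gives

$$\mathrm{KL}(p\|q)\le M\|\Psi-W\|_2+M\|(1-\chi)\Psi\|_2+\|1-\chi\|_1.$$

The last two terms tend to zero, uniformly over the class, as the ball grows. ∎

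*Proof of Theorem 2, part 3.* The function $\psi(z)=\log(\nu(y-\omega z)/\bar\nu(y))$ is bounded by a constant and is $C\omega$-Lipschitz. Jackson's theorem approximates an $L$-Lipschitz function on $[-D,D]$ to within $6LD/k$ by a polynomial of degree $k$ (Rivlin, 1969). So Lemma 5 applies with $\delta=C\omega/\sqrt k$, and gives accuracy $\epsilon$ for some even $k\le C_{\nu,\epsilon}\,\omega^2$. The number of parameters is

$$\binom{d+k}k=N(d,k)(1+k/d)\le N(d,k)^2\le N(d,\omega^2)^{C}.\qquad∎$$

*Upper bound in Theorem 3, part 2.* For $p\in\mathcal M_d$, the function $\log(p/\varphi)$ is affine plus a ridge function with profile

$$\psi(z)=\log(1-w'+w'e^{\kappa z}),\qquad0\le\kappa\le2,\quad0\le w'\le1.$$

On the strip $|\operatorname{Im}z|\le1/2$, we have $\operatorname{Re}e^{\kappa z}>0$. So $\psi$ is analytic there, with $|\psi'|\le2$ and $\psi(0)=0$. The three bounds in Lemma 5 hold with $M=2$.

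A function that is analytic and bounded by $S$ in the Bernstein ellipse of parameter $\varrho$ has a degree-$k$ approximation on $[-1,1]$ with error at most $2S\varrho^{-k}/(\varrho-1)$ (Trefethen, 2013, Theorem 8.2). Apply this to $\psi(Dz)$ with $\varrho=1+1/(2D)$ and $S=2(D+1)$. We obtain $\delta\le Cke^{-\sqrt k/16}$. Thus $k=O(\lambda^2)$ suffices, and $m\le(d+1)^k$. ∎

*Upper bound in Theorem 3, part 1.* Consider

$$q_\eta=\varphi\cdot\Big(1+\eta^\top\big(T_{2k}-\textstyle\int T_{2k}\,\varphi\big)\Big)$$

on the open convex set of $\eta$ for which the second factor has a positive infimum. This family is admissible. Its loss is convex for every posterior, because $-\log q_\eta(\theta)$ is convex in $\eta$.

For $|a|\le1$, the function $\sqrt{R_a}$ has unit norm. Its Hermite component of degree $j$ has squared norm $e^{-|a|^2/4}(|a|^2/4)^j/j!$. Its truncation $S_a$ at degree $k$ therefore satisfies $\|S_a\|_2\le1$ and $\|\sqrt{R_a}-S_a\|_2\le\delta$, where $\delta=(k!)^{-1/2}$. Hence $\|R_a-S_a^2\|_1\le2\delta$.

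Fix any mixing distribution on the unit ball. Let $R$ and $W$ be the averages of $R_a$ and $S_a^2$ under it. Then $\|R\|_2^2\le e$, and $W$ is a nonnegative polynomial of degree at most $2k$ with $\|W\|_1\le1$. Choose $\chi$ with $\sqrt e\,\|1-\chi\|_2\le\delta$, so that $\|R-\chi W\|_1\le3\delta$. Put

$$r=\delta+(1-\delta)\big(\chi W+1-\|\chi W\|_1\big).$$

Then $r\ge\delta$, the density $r\varphi$ belongs to the family, and $\|R-r\|_1\le8\delta$. Pointwise,

$$R\log(R/r)\le(R-r)_+\big(1+\log(1/\delta)+\log_+R\big).$$

Integrating, and using Cauchy–Schwarz with $\log_+^2R\le R$, gives

$$\mathrm{KL}(R\varphi\,\|\,r\varphi)\le8\delta\big(1+\log(1/\delta)\big)+\sqrt{8e\delta}.$$

This is at most $\epsilon$ for some $k=O(\lambda/\log\lambda)$, and $m\le(d+1)^{2k}$. ∎
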